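# The Token Cost of Stealing the Inverse Transform Sampling Watermark with Chosen Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse transform sampling (ITS) watermark hides a permutation of a vocabulary of $V$ tokens. Reynolds et al. recover it by merge sort, using $O(V\log V)$ two-token prompts. We determine how far such attacks can be improved.

Our attacker chooses each next-token distribution, on at most $k$ tokens and to accuracy $\delta$, and does not query the detector. Let $K=\min\{k,\lceil1/\delta\rceil\}\to\infty$. We prove that learning the first $h$ bits of every token's rank takes $(1+o(1))B$ output tokens, where $B=Vh/\log_2K$, uniformly in $h$. Under full control, the whole permutation costs about $V$ tokens and its first bit about $V/\log_2V$.

Suppose instead that each response has $m$ tokens and starts at a random point of a key of length $n\ge m$, with $\log 2n\ll m\ll B$. Then the threshold is the solution $T$ of $T-n(1-e^{-T/n})=B$. Finally, we prove a lower bound for forging text from fresh random token pairs against any rank-based detector. For a correlation detector with an unshifted key, this bound is tight up to a constant factor.

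## 1 Introduction

A watermark lets a provider recognise text written by its language model. An adversary who learns the watermark's secret can *spoof* it, producing text that is wrongly attributed to the provider. The number of output tokens needed for this measures how long a key can safely be used.

Reynolds et al. [1] attack the ITS watermark of Kuditipudi et al. [2] in its single-permutation form. They prompt the model to choose between two equally likely tokens. The answer compares the two tokens in the secret order, so merge sort recovers that order up to reversal.

Their analysis leaves three questions open. An output token can carry many bits, but their attack extracts one. Their experiments suggest that partial knowledge is enough for spoofing, but its minimum cost is unknown. Their attack also needs every response to start at the same key position, whereas [2] proposes a random start.

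**Overview of Paper.** We place tokens of known order in the next-token distribution and use them as a ruler. Tokens of unknown position receive probabilities proportional to powers of two. The ruler token that comes out then encodes many comparisons, all concerning tokens that were *not* output. Working at several scales in one query, we extract $(1-o(1))\log_2K$ useful bits per output token at every target resolution.

In the chosen-distribution model of Section 3, our contributions are:

- An attack that meets the counting lower bound, including its leading constant, for every resolution $h$ as $K\to\infty$ (Theorem 4.2). It uses $o(V)$ tokens whenever $h=o(\log K)$.
- The sharp threshold under random shifts, for responses of length $\log 2n\ll m\ll B$ (Theorem 4.3). It moves from $B$ for short keys to $\sqrt{2nB}$ for long keys.
- A lower bound for forging from random token pairs against rank-based detectors, which does not assume that the forger recovers the permutation (Theorem 5.1).

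## 2 Related Work

**LLM Watermark.** Kirchenbauer et al. [3] bias the next-token distribution, while Kuditipudi et al. [2] correlate an unbiased sample with a key. The latter observe that, under random shifts, about $\sqrt{nm}$ tokens can be generated before any key element is reused. For long keys, Theorem 4.3 shows that recovery takes longer than this by a factor of order $\sqrt{B/m}$.

**LLM Watermark Stealing.** Empirical attacks include [4, 5, 6]. Recent work recovers keys of table-based SynthID-Text [7] and estimates the response cost of attacking a pseudorandom code [8]. For ITS, the closest work is [1], whose protocol and reversal symmetry we use. We know of no earlier matching bounds for this watermark, and no earlier guarantee of learning a bit of every rank from $o(V)$ tokens.

**Sorting with Larger Queries.** Johnson and Mészáros [9] sort with a scale that returns the $t$-th smallest of $k$ elements. We borrow their device of padding a query with extreme elements. Together with tournaments, it already gives the right *order* of growth for full recovery with an unshifted key.

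Our splitting routine uses sampling as in Floyd and Rivest [10]. Decoding a subset from its total weight is classical in coin weighing [11]. The counting bound for an unshifted key is also standard. Our contribution there is to attain it at every resolution.

## 3 Preliminary

Logarithms are to base 2. The vocabulary $\mathcal V$ has $V$ tokens.

### 3.1 Watermark Generation and Interaction Protocol

The secret consists of a uniform bijection $\pi:[V]\to\mathcal V$ and independent uniform keys $\xi_i\in(0,1]$, for $i\in\mathbb Z_n$. The *rank* of a token is $\rho(x)=\pi^{-1}(x)$. For a distribution $p$, let $F(y)=\sum_{\rho(x)\le\rho(y)}p(x)$. The sampler $S(p,u,\pi)$ returns the first token $y$ with $F(y)\ge u$. In particular,

$$p(y)>0\qquad\text{and}\qquad F(y)-p(y)\le u\le F(y).\tag{1}$$

Successive tokens of a response use successive key positions. There are two protocols.

- **Fixed start**, as in [1]. Each response starts at position 1. The attacker may end it at any time and pays for the tokens received.
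- **Random shift**, as in [2]. Each response starts at a hidden, independent, uniform position. It contains, and costs, $m\le n$ tokens.

### 3.2 Watermark Detection

A detector is *rank-based* if its decision depends only on $\xi$, the ranks of the tokens in the text, and its own coins. The model-agnostic ITS detectors of [2] have this form. The variant in [1], which also evaluates the model's CDF, does not. This distinction matters only in Section 5.

### 3.3 Attacker Model

**Attacker's Objective.** For $1\le h\le\lceil\log V\rceil$, the *$h$-bit address* of $x$ is
$$\sigma_h(x)=\lfloor 2^h(\rho(x)-1)/V\rfloor .$$
Tokens with the same address form a *bucket*. An attack achieves *$h$-bit recovery* if it outputs the map $\sigma_h$ of $\pi$ or of its reversal. The largest $h$ corresponds to full recovery.

**Attacker's Capabilities.** Fix $2\le k\le V$ and $0\le\delta\le1/2$. Before each token, the attacker chooses a distribution $p$ on at most $k$ tokens, using everything seen so far. At key position $i$, the provider returns $S(p,u,\pi)$ for some $u\in(0,1]$ with $|u-\xi_i|\le\delta$. There are no detector queries.

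This idealises the forced-choice prompts of [1]. The lower bounds therefore cover attackers with less control, while the upper bounds need this control. Our attacks use only (1) and allow $u$ to be chosen adversarially. They therefore also work if an exact sampler realises $p$ with total variation error $\delta$ inside its support.

The lower bounds use the following *reference provider*. If $\delta=0$, it sets $u=\xi_i$. Otherwise it divides $(0,1]$ into $\lceil1/\delta\rceil$ equal cells and draws $u$ afresh, uniformly from the cell containing $\xi_i$.

With $1/0=\infty$, put
$$K=\min\{k,\lceil1/\delta\rceil\},\qquad B=\frac{Vh}{\log K}.$$
Limits are taken as $K\to\infty$, and the other parameters may vary arbitrarily unless restricted. We call $T^*$ the *threshold* for $h$-bit recovery if, for every fixed $\varepsilon\in(0,1)$:

1. some attack running in time $\mathrm{poly}(V,n)$ uses at most $(1+\varepsilon)T^*$ tokens and succeeds with probability $1-o(1)$ against every provider;
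2. every attack using at most $(1-\varepsilon)T^*$ tokens succeeds with probability $o(1)$ against the reference provider.

## 4 Methodology: Optimal Recovery of the Permutation

**Threat Models.** We treat three settings in increasing difficulty. In the first, the attacker can request order statistics directly. The other two are the protocols of Section 3.1, and we reduce both to the first.

### 4.1 Order-statistic queries

For a multiset $M$ of at most $W$ tokens, let $\mathsf{Select}(M,t)$ return its $t$-th earliest element, counting multiplicity.

**Theorem 4.1.** *Let $V\ge W\to\infty$. A zero-error polynomial-time algorithm computes $\sigma_h$ with at most $(1+o(1))Vh/\log W$ expected calls to $\mathsf{Select}$, uniformly in $V$, $h$ and $\pi$.*

The proof is in Appendix B. A ruler of $2^\ell$ tokens yields $\ell$ comparisons per query. Hence a bucket of $N$ tokens can be halved with about $N/\log\min\{N,W\}$ queries.

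Repeated halving is not optimal, because small buckets have room only for short rulers. For $W=V$ and $h=\beta\log V$ with fixed $\beta<1$, it costs about $V\ln\frac1{1-\beta}$, while the target is $\beta V$. We remove this loss by spreading one ruler over many buckets. Batches of tokens move through the scales in a pipeline, and each answer advances several batches at once.

### 4.2 Unknown key and permutation, fixed start

**Theorem 4.2.** *In the fixed-start protocol, as $K\to\infty$, the threshold for $h$-bit recovery is $B$.*

The attacker spends $o(B)$ tokens estimating one key and finding the first and last tokens of the permutation. Putting suitable mass on those two tokens then turns each output into one call to $\mathsf{Select}$ with $W=K^{1-o(1)}$. Appendix C gives the proof.

### 4.3 Unknown key and permutation, random shift

Let $\varphi(x)=x-1+e^{-x}$ for $x\ge0$.

**Theorem 4.3.** *In the random-shift protocol, suppose that $K\to\infty$, $m/\log(2n)\to\infty$ and $m=o(B)$. The threshold for $h$-bit recovery is*
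$$T^*=n\,\varphi^{-1}(B/n).$$
*In particular, $T^*\sim B$ if $n=o(B)$, and $T^*\sim\sqrt{2nB}$ if $B=o(n)$.*

The first use of a key element produces a token independent of $\pi$. Among $T$ tokens, about $n\varphi(T/n)$ reuse a key element. Our attack spends first uses on fingerprinting the key. It then recognises almost every reuse in time to make a $\mathsf{Select}$ call there. Appendix D gives the proof.

## 5 Consequences for Spoofing

**(Q1) A few address bits suffice.** Suppose $\hat\pi$ has the same $h$-bit addresses as $\pi$. For every $p$, the two CDFs agree at all bucket boundaries. So for every $u$, the tokens $S(p,u,\hat\pi)$ and $S(p,u,\pi)$ lie in the same bucket, and their true ranks differ by less than $V/2^h$.

**(Q2) Forging without recovery is also costly.** A lower bound must exclude replaying an observed response, so we constrain the text. After the queries end, the attacker receives $c\le V/2$ disjoint, uniformly random pairs of tokens. It must form a text by choosing one token from each pair.

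**Theorem 5.1.** *Suppose a rank-based detector accepts a fixed text of $c$ distinct tokens with probability at most $\alpha$ over the secret and its coins. In either protocol, an attacker that sees at most $T$ tokens from the reference provider wins the pair game with probability $\beta$ satisfying*
$$\beta\log(1/\alpha)\le1+\frac{4cT\log K}{V}.$$

For $\beta\ge1/2$ and $\alpha\le1/16$, this gives $T\ge V\log(1/\alpha)/(16c\log K)$.

To see that the order can be attained, take the correlation statistic of [2] at a fixed alignment. The detector accepts when
$$\sum_{t=1}^c\Big(\xi_t-\frac12\Big)\Big(\frac{\rho(y_t)-1}{V-1}-\frac12\Big)\ge\frac c{64}.\tag{2}$$

**Proposition 5.2.** *In the fixed-start protocol with the reference provider, let $K,c\to\infty$ with $c\le n$ and $c=o(V/\log K)$. Winning the pair game against (2) with probability at least $1/2$ takes $\Theta(V/\log K)$ tokens.*

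Both statements are proved in Appendix E.

**(Q3) The lower bounds apply at real vocabulary sizes.** Inequality (3) in Appendix A is non-asymptotic. For $V=128{,}256$, $\delta=0$ and success probability $1/2$, it gives:

| Task | Queries allowed | Output tokens needed |
|---|---|---|
| Full recovery | two-token distributions | more than 1,990,000 |
| Full recovery | arbitrary distributions | more than 117,000 |
| One-bit recovery | arbitrary distributions | more than 7,500 |

The experiments of [1] report permutation recovery with fewer than 100 queries and 50 tokens. In our model, even 100 responses of 50 tokens each cannot determine the first address bit across a vocabulary of this size.

## 6 Conclusion and Future Work

Against chosen distributions with $K\to\infty$, a reused ITS key element can be made to leak $(1-o(1))\log K$ bits about the permutation, at whatever resolution the attacker wants. Under the assumptions of Theorem 4.3, a random shift has no first-order effect when $n=o(B)$. For much longer keys, its protection grows as $\sqrt n$.

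Our attacks are asymptotic, and we have not run them on a language model. We leave open the leading constant for bounded $K$, random shifts with responses of $O(\log n)$ tokens, and the effect of detector queries.

## Appendix A: The Counting Bound

Call a step a *reuse* if its key position has been used before.

**Lemma A.1.** *Consider the reference provider, and fix the attacker's coins and the starting positions. If there are always at most $R$ reuses, then some distribution $Q$ on transcripts, independent of $\pi$, satisfies $\Pr[y\mid\pi]\le K^RQ(y)$. If there are at most $T$ steps, then some such $Q$ satisfies $\Pr[y\mid\pi,\xi]\le K^TQ(y)$.*

*Proof.* At a first use, $u$ is uniform given $\pi$ and the past. The output therefore has law $p$, and we let $Q$ use $p$.

At a reuse, if $K=k$, let $Q$ be uniform on the support of $p$. Otherwise let $Q$ use $p$, noting that $u$ has density at most $K$ even given $\xi$. In both cases each output has conditional probability at most $K$ times its probability under $Q$.

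Multiplying over the steps proves the first claim. For the second, treat every step as a reuse. ∎

Let $A_h$ be the number of possible maps $\sigma_h$. They are equally likely, so a fixed guess is correct up to reversal for at most a fraction $2/A_h$ of permutations. Summing Lemma A.1 over transcripts gives
$$\Pr[\text{$h$-bit recovery}]\le 2K^R/A_h.\tag{3}$$

**Lemma A.2.** *As $V\to\infty$, $\log A_h=(1-o(1))Vh$ uniformly in $h$.*

*Proof.* The number $A_h\le2^{hV}$ is a multinomial coefficient whose $2^h$ parts differ by at most one. It is the largest of at most $(V+1)^{2^h}$ coefficients summing to $2^{hV}$. This proves the claim for $h\le\log\log V$.

For larger $h$, every part is at most $3V/2^h$. Hence $A_h\ge(V/e)^V/(3V/2^h)^V=(2^h/3e)^V$. ∎

## Appendix B: Recovering Addresses from Order Statistics

A pairwise comparison takes one call to $\mathsf{Select}$. For $2\le w\le\min\{N,W\}$, a $w$-ary tournament on at most $N$ tokens can be built with $O(N/w)$ calls. Each deletion of its earliest token then takes $O(\log N/\log w)$ calls. The same holds for a tournament that finds latest tokens.

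**Fact B.1 (ruler).** *Take $2^\ell$ ruler tokens of known relative order and at most $\ell$ other test tokens. One query of size below $2^{\ell+1}$ does one of two things. It compares every test token with a single ruler token, or it returns a test token lying between the ends of the ruler.*

*Proof.* Include each ruler token once, give the test tokens multiplicities $1,2,4,\ldots$, and set $t=2^\ell$. The test multiplicities sum to less than $t$, so the answer lies between the ends of the ruler, inclusive. If it is the $i$-th ruler token, the test tokens before it have total multiplicity $2^\ell-i$. The binary expansion of this number identifies them. ∎

**Lemma B.2 (one split).** *Given $N$ tokens and $j\in[N]$, let $w=\min\{N,W\}\to\infty$. The $j$ earliest tokens can be found, without error, in at most $(1+o(1))N/\log w$ expected queries.*

*Proof.* Put $L=\log N$, $a=\lceil N/L^2\rceil$ and $\ell=\lfloor\log(w/\log^4w)\rfloor$. For large $w$, we have $2^\ell\le N/L^4$.

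Sort a uniform sample of $a$ tokens by a tournament, at cost $O(N/(L\log w))$. As the ruler, take $2^\ell$ consecutive sample positions, fixed in advance, that include position $\lceil ja/N\rceil$.

Let $\Delta$ be the size of the smallest interval of ranks containing $j$ and the ruler. The rank of the $i$-th sample token has mean $i(N+1)/(a+1)$ and variance at most $N^2/a$. Therefore
$$\mathbb E\Delta=O(2^\ell N/a+N/\sqrt a)=O(N/L^2).$$

Apply Fact B.1 to the non-ruler tokens, $\ell$ at a time. If a ruler token is returned, label the test tokens *low* or *high* according to their side of it. If a test token is returned, label it arbitrarily and put the others back. Label the ruler tokens arbitrarily. This takes at most $\lceil N/\ell\rceil+\Delta$ queries. Every token before the ruler is low, and every token after it is high.

Use a tournament to delete the latest low token repeatedly, until at most $j$ low tokens remain and all precede the ruler. Likewise delete earliest high tokens until at most $N-j$ remain and all follow the ruler. The remaining sets are an initial and a final segment of the order. At most $\Delta$ tokens were deleted, and sorting them completes the split.

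This last phase has expected cost $O(N/w+\mathbb E\Delta\cdot L/\log w)=o(N/\log w)$. Since $\ell\sim\log w$, the lemma follows. ∎

**Lemma B.3 (many scales at once).** *Let $W\ge N\to\infty$, $L=\log N$ and $P=\lfloor L^{1/3}\rfloor$. Suppose $\sqrt L\le h\le(1-3/P)L$. Then $N$ tokens can be divided into consecutive buckets of prescribed sizes, each at least $N/2^{h+1}$, without error and in at most $(1+o(1))Nh/L$ expected queries.*

*Proof.* Ranks here are relative to the $N$ tokens. Since $N\le W$, one query returns the token of any given rank. Set
$$g=\lceil4\log L\rceil,\quad D=\Big\lceil\frac{h+3}P\Big\rceil,\quad H=PD+g,\quad \ell=\Big\lfloor\frac LP\Big(1-\frac2P\Big)\Big\rfloor,\quad G=\lceil L^2\rceil,\quad s=\frac N{2^H}.$$
For large $N$,
$$g\le D\le\ell,\qquad(P+1)\ell\le L-L/P,\qquad s\ge2^{2L/P}.\tag{4}$$

*Step 1: anchors.* Let $f(x)=\lfloor2^H(\rho(x)-1)/N\rfloor$, and call $f^{-1}(j)$ *slice $j$*. Each slice has between $s-1$ and $s+1$ tokens. Find the first $r=\lfloor s/L^2\rfloor$ tokens of every slice, using at most $N/L^2$ queries. These are the *anchors*. A non-anchor $x$ precedes an anchor of slice $j$ exactly when $f(x)<j$.

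We will twice perform a *simple round*. In it, each token is compared with one rank threshold from a list of at most $2^H$. For each threshold, fetch a ruler of $2^{\lfloor\log r\rfloor}$ consecutive ranks adjacent to it. No test token lies inside such a ruler. By Fact B.1, the round costs at most
$$2^H(r+1)+N/\lfloor\log r\rfloor=O(NP/L).$$

*Step 2: shifted binary searches.* Each non-anchor $x$ independently draws a uniform offset $o_x\in\{0,\ldots,2^H-1\}$ and a uniform batch $b_x\in[G]$. Let $I_e(x)$ be the interval of the form $o_x+[z2^e,(z+1)2^e)$, with $z\in\mathbb Z$, that contains $f(x)$. One simple round determines every $I_H(x)$.

At *level* $e=H-1,\ldots,g$, we pass from $I_{e+1}(x)$ to $I_e(x)$. This requires deciding whether $f(x)<\mu_e(x)$, where $\mu_e(x)$ is the midpoint of $I_{e+1}(x)$. The difference $\mu_e(x)-f(x)$ is uniform on the integers in $(-2^e,2^e]$. If $\mu_e(x)\notin[0,2^H)$, the decision needs no query.

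A *level-$e$ window* is an aligned block of $2^{e-g+1}$ integers in $[0,2^H)$. Token $x$ is processed at level $e$ during stage $b_x+H-1-e$, so there are fewer than $G+PD$ stages. At the start of that stage, it joins the *queue* of the level-$e$ window containing $\mu_e(x)$. Each stage has at most $2^H$ queues.

*Step 3: cleaning the queues.* From the queue of each window $Z$, remove the tokens with $f(x)\in Z$. They are consecutive in the queue's order. Binary search, using $\mathsf{Select}$ on the queue and comparisons with anchors, locates this run in $O(L)$ queries. List each removed token, find its exact rank in $O(L)$ queries, and retire it.

A given token is removed at a given level with probability at most $2^{-g}$. The expected cost over all stages is therefore
$$O(2^HL^3+NL^22^{-g})=O(N/L^2).$$

*Step 4: one query.* Draw a uniform $d\in\{0,\ldots,D-1\}$ and set $e_i=H-1-d-(i-1)D$ for $i\in[P]$. Draw independent uniform $g$-bit words $z_1,\ldots,z_P$. Number bits so that bit $e$ has value $2^e$.

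Call a level-$e_i$ window *active* if bits $e_i,\ldots,e_i-g+1$ of its elements spell $z_i$. There are at most $2^{iD}$ active windows at this level, spaced $2^{e_i+1}$ apart. Let $J$ be the set of integers that lie in an active window at all $P$ levels. The specified bits are disjoint because $D\ge g$, so $|J|=2^{H-gP}$.

Build a multiset from:

- one copy of each anchor in the slices of $J$;
- $\ell$ test tokens from each active level-$e_i$ queue, or all of them if fewer remain, with distinct multiplicities from $2^{(P-i)\ell}\cdot\{1,2,4,\ldots,2^{\ell-1}\}$.

By (4), the total test multiplicity is at most
$$\sum_{i=1}^P2^{iD+(P-i+1)\ell}\le PN2^{-L/P}.$$
The number of anchors is $r|J|\ge N2^{-gP}/(2L^2)$. Since $gP=o(L/P)$, the test multiplicity is at most $r|J|/L$ for large $N$. In particular, the multiset has size at most $2N/L^2\le W$. Query it at a uniformly random index $t$.

*Step 5: decoding.* Ignore the answer unless it is an anchor, say in slice $j\in J$. We know $t$ and the number of included anchors before the answer. We therefore learn the total multiplicity of the test tokens with $f(x)<j$.

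Consider a level-$e$ test token whose window does not contain $j$. Then $j$ lies in a different active window of that level, so
$$|j-\mu_e(x)|>2^{e+1}-2^{e-g+1}\ge2^e.$$
The known interval $I_{e+1}(x)$ thus tells us whether $f(x)<j$. Subtract the contributions of all such tokens.

What remains comes from one queue at each of the $P$ levels. These multiplicities are distinct powers of two, so we learn whether $f(x)<j$ for each remaining token. Its window contains $j$ and $\mu_e(x)$ but, by Step 3, not $f(x)$. Hence $f(x)<j$ exactly when $f(x)<\mu_e(x)$. These tokens leave their queues, and we say that the $P$ queues have been *served*.

*Step 6: all queues empty.* In each stage, make
$$\tau=\Big\lceil\Big(1+\frac6L\Big)\frac{ND}{G\ell}\Big\rceil$$
queries. Fix a stage, a level and a window $Z$, and put $\nu=|Z|s/G$. By (4), $\nu\ge2^{L/P}$.

The initial queue size is at most the number of tokens that have the appropriate batch and have their midpoint in $Z$. This is a sum of independent indicators. A given midpoint is possible for at most $2^{e+1}(s+1)$ tokens, each with probability $2^{-e-1}$. So the mean is at most $|Z|(s+1)/G$. By Chernoff's bound, the queue has at most $(1+2/L)\nu$ tokens, except with probability $e^{-\Omega(\nu/L^2)}$.

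Every included anchor occupies exactly one index of the multiset. Conditionally on the past, each pair $(d,j)$ therefore occurs with probability at least
$$\frac1D\cdot2^{-gP}\cdot\frac{r}{(1+1/L)\,r|J|}=\frac1{(1+1/L)D2^H}.$$
The number of services of our queue thus dominates a binomial variable of mean at least $(1+4/L)\nu/\ell$. It is at least $(1+2/L)\nu/\ell$, except with probability $e^{-\Omega(\nu/L^3)}$. Each service removes $\ell$ tokens or leaves the queue empty.

A union bound over the $O(NL^2)$ queues shows that all of them empty on time with probability at least $1-1/N$. If one does not, sort all the tokens with $N$ rank queries. This adds at most 1 to the expected cost.

*Step 7: finishing.* The interval $I_g(x)$ confines $x$ to at most $2^g(s+1)\le N/2^{h+2}$ consecutive ranks. These meet at most two buckets, and a second simple round decides between them.

Since $PD\sim h$ and $P\ell\sim L$, the stages use at most $(G+PD)\tau=(1+o(1))Nh/L$ queries. All other expected costs total $O(NP/L)$, which is $o(Nh/L)$ because $h\ge\sqrt L$. ∎

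*Proof of Theorem 4.1.* Let $d_0\ge0$ be the least integer with $\lceil V/2^{d_0}\rceil\le W$. Buckets at smaller depths have at least $W$ tokens. So Lemma B.2 finds each of the first $\min\{h,d_0\}$ bits at cost $(1+o(1))V/\log W$.

Suppose $h'=h-d_0>0$. Each current bucket has size $N$ with $\lfloor W/2\rfloor\le N\le W$, so $L=\log N\sim\log W$. There are three cases.

- If $h'<\sqrt L$, apply Lemma B.2 for $h'$ more levels. Every set that is split has size $N^{1-o(1)}$.
- If $h'>(1-3/P)L$, sort the bucket with $N$ rank queries.
- Otherwise apply Lemma B.3. The final buckets have size at least $(N-1)/2^{h'}-1\ge N/2^{h'+1}$, as it requires.

Each case costs at most $(1+o(1))Nh'/\log W$. Summing over the buckets proves the theorem. ∎

## Appendix C: Simulating Order Statistics with the Watermark

Put
$$\kappa=\lfloor K/\log^3K\rfloor,\qquad\eta=1/\log K,\qquad\gamma=3/\kappa,\qquad W=\lfloor\eta/(4\gamma)\rfloor.$$
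Then $W=\Theta(K/\log^4K)$. For large $K$ we also have $\delta\le2/K\le1/(100\kappa)$.

Fix two tokens $v_0,v_1$. Property (1) is preserved when we reverse $\pi$ and replace $\xi,u$ by $1-\xi,1-u$. We may therefore analyse the attack in the orientation where $v_0$ precedes $v_1$.

Fix a set $A$ of $\kappa$ tokens. A *reading* of a key position is an answer given at that position to the uniform distribution on $A$. A step is *labelled* if the attacker holds a reading of its position before choosing $p$. It is *regular* if its key is at distance at least $2\eta$ from $\{0,\frac12,1\}$.

**Lemma C.1.** *For each fixed $\varepsilon>0$, with probability $1-o(1)$, the attacker achieves $h$-bit recovery by the time $(1+\varepsilon)B$ regular labelled steps have occurred.*

*Proof.* *Calibration.* If $a$ is the $i$-th token of $A$, let $\theta_a=(i-\frac12)/\kappa$. At a step labelled $a$,
$$|u-\theta_a|\le1/(2\kappa)+2\delta\le1/\kappa.$$
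Query mass $z$ on $v_0$ and $1-z$ on $v_1$. The answer $v_0$ implies $\theta_a\le z+1/\kappa$, and the answer $v_1$ implies $\theta_a\ge z-1/\kappa$.

Use the first $\lceil\log\kappa\rceil$ steps labelled $a$ for bisection. This gives an estimate $\theta$ within $2/\kappa$ of $\theta_a$. Over all labels, calibration takes at most $\kappa\lceil\log\kappa\rceil=o(B)$ steps.

At every other labelled step, the attacker knows $\theta$ with $|u-\theta|\le\gamma$. It uses the step if $\theta$ is at distance at least $\eta$ from $\{0,\frac12,1\}$, which holds whenever the step is regular. We now count only used steps.

*Comparisons.* The uniform distribution on two tokens returns the earlier one if $\theta<1/2$, and the later one if $\theta>1/2$.

*The extreme tokens.* Let $x\notin X$ and $1\le|X|\le W$. Put mass $\theta-2\gamma$ on $x$ and spread the rest evenly over $X$. Each member of $X$ receives at least $\eta/W\ge4\gamma$.

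If no member of $X$ precedes $x$, then $F(x)<u$ and the answer follows $x$. Otherwise $F(x)\ge\theta+2\gamma>u$, and the answer is at or before $x$. One further comparison therefore tests whether $X$ contains a token before $x$.

Scan the vocabulary in random order, in blocks of $W$, keeping the earliest token seen. Test each block, and compare its members individually only if the test is positive. A random order has at most $1+\ln V$ record minima in expectation. So the first token is found in
$$O(V/W+W\log V)=o(V/\log K)$$
expected steps, where we used $K/\log K\le V/\log V$. The last token is found symmetrically, with mass $1-\theta-2\gamma$ on $x$.

*Selection.* To simulate $\mathsf{Select}(M,t)$, give each copy in $M$ mass $\eta/W$. Add mass $\theta-(t-\frac12)\eta/W$ to the first token of the vocabulary, and give the remainder to the last. Both amounts are nonnegative because $\eta\le\theta\le1-\eta$. The support has size at most $W+2\le k$.

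The $t$-th copy occupies the CDF interval with centre $\theta$ and radius $\eta/(2W)\ge2\gamma$. Its interior contains $u$, so the answer is correct.

*Total cost.* Run Theorem 4.1, and let $X$ be its number of queries. Since $\log W\sim\log K$, we have $\mathbb EX\le(1+o(1))B$.

For fixed coins, the algorithm can output at most $W^x$ different maps within $x$ queries. In our orientation each map has probability at most $2/A_h$. By Lemma A.2, $\Pr[X\le(1-\varepsilon')B]\to0$ for every fixed $\varepsilon'>0$. Together with the bound on the mean, this gives $X/B\to1$ in probability. Markov's inequality handles the search for the extreme tokens. ∎

*Proof of Theorem 4.2.* Request one-token responses. The first provides a reading of position 1, so every later step is labelled. With probability at least $1-8\eta$, all of them are regular. Lemma C.1 gives the upper bound. The lower bound follows from (3) and Lemma A.2, since the number of reuses is at most the number of tokens. ∎

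## Appendix D: Random Shifts

Place $q$ independent uniform arcs of length $m$ on $\mathbb Z_n$. Let $R(q,m)$ be $qm$ minus the size of their union. This is the number of reuses in $q$ responses.

**Lemma D.1.** *For $R=R(q,m)$, we have $0\le n\varphi(qm/n)-\mathbb ER\le m$ and $\operatorname{Var}R\le2m\,\mathbb ER$.*

*Proof.* With $x=m/n$, we have $\mathbb ER=qm-n+n(1-x)^q$. The difference in the statement is $n(e^{-qx}-(1-x)^q)$. It is nonnegative and at most $nqe^{-(q-1)x}x^2/2\le m$.

Removing arc $i$ lowers $R$ by its overlap $O_i\le m$ with the union of the other arcs. A position covered $j\ge2$ times contributes $j$ to $\sum_iO_i$ and $j-1$ to $R$, so $\sum_iO_i\le2R$. The Efron–Stein inequality gives $\operatorname{Var}R\le\sum_i\mathbb EO_i^2\le2m\,\mathbb ER$. ∎

Let $\lambda=\lceil3\log n\rceil$. Under the hypotheses of Theorem 4.3, $n\to\infty$ and $\lambda=o(m)$, so eventually $\lambda\le n/2$.

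**Lemma D.2.** *For large $K$ and $\lambda\le n/2$, the keys have the following property with probability at least $1-1/n$. Two strings of readings of $\lambda$ consecutive positions agree in more than $\lambda/2$ places if and only if they start at the same position.*

*Proof.* A key has only one possible reading unless it lies within $\delta$ of a multiple of $1/\kappa$. This exception has probability at most $2\delta\kappa\le1/50$. The probability that at least half the keys in a given arc are exceptional is at most $2^\lambda50^{-\lambda/2}\le2^{-\lambda}$.

Now take starting positions $i\ne j$. Two keys can share a reading only if they are within $2/\kappa$ of each other. The edges $\{i+t,j+t\}$, for $0\le t<\lambda$, form a forest. Indeed, a cycle would put a whole coset of the subgroup generated by $j-i$ inside an arc of at most $n/2$ positions, which is impossible.

Expose the keys along each tree. Any specified $a$ edges all join close keys with probability at most $(4/\kappa)^a\le50^{-a}$. So at least half the edges do so with probability at most $2^{-\lambda}$. A union bound over the $n^2$ pairs $(i,j)$ finishes the proof. ∎

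*Proof of Theorem 4.3.* The function $\varphi$ is increasing and convex, with $\varphi(0)=0$ and $\varphi(x)\le x$. In particular $T^*\ge B$, so $m=o(T^*)$.

*Lower bound.* If $qm\le(1-\varepsilon)T^*$, convexity and Lemma D.1 give $\mathbb ER\le(1-\varepsilon)B$ and $\operatorname{Var}R=o(B^2)$. Hence $R\le(1-\varepsilon/2)B$ with probability $1-o(1)$. Condition on such starting positions, and apply (3) and Lemma A.2.

*Upper bound.* Request $q=\lfloor(1+\varepsilon)T^*/m\rfloor$ responses. For each, build a *record* with one reading per step, as follows.

1. Compare the last $\lambda$ entries of the current record with every run of $\lambda$ entries in an earlier record that is followed by a further entry.
2. If some run agrees in more than $\lambda/2$ places, copy that further entry. The step is labelled, and we hand it to the attack of Lemma C.1.
3. Otherwise, and during the first $\lambda$ steps, take a new reading.

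Assume the event of Lemma D.2. By induction, every entry is a reading of the correct position. A step is then handed over exactly when it comes after the first $\lambda$ steps of its response, and its position occurred after the first $\lambda$ steps of an earlier response. The number of such steps has the law of $R(q,m-\lambda)$.

Eventually $q(m-\lambda)\ge(1+\varepsilon/2)T^*$. By convexity and Lemma D.1, this number has mean at least $(1+\varepsilon/2)B-m$. By Chebyshev's inequality, it is at least $(1+\varepsilon/3)B$ with probability $1-o(1)$.

The description of these steps involves only the starting positions, which are independent of the keys. The expected fraction that are not regular is therefore at most $8\eta=o(1)$. By Markov's inequality, at least $(1+\varepsilon/4)B$ are regular with probability $1-o(1)$. Lemma C.1 completes the attack.

The two limiting forms follow from $\varphi(x)\sim x$ as $x\to\infty$ and $\varphi(x)\sim x^2/2$ as $x\to0$. ∎

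## Appendix E: Bounds for Spoofing

We use the following case of the entropy inequality for permutations of Barthe et al. [12], in the form given by Caputo and Salez [13, Theorem 4]. Let $\mathsf U$ be the uniform law of the rank map, and let $\mathsf P$ be any law. If $C$ is a uniform set of $a$ tokens, the marginals on $C$ satisfy
$$\mathbb E_C\,\mathrm{KL}(\mathsf P_C\|\mathsf U_C)\le\Big(1-\frac{(V-a)(V-a-1)}{V(V-1)}\Big)\mathrm{KL}(\mathsf P\|\mathsf U)\le\frac{2a}V\,\mathrm{KL}(\mathsf P\|\mathsf U).\tag{5}$$

*Proof of Theorem 5.1.* Let $\omega$ consist of the keys, the starting positions and the attacker's coins. Let $Y$ be the transcript, and let $\mathsf P$ be the posterior law of the ranks given $(\omega,Y)$. The second part of Lemma A.1 gives
$$\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf U)=I(\pi;Y\mid\omega)\le T\log K.$$
The set $C$ of the $2c$ challenge tokens is independent of $(\pi,\omega,Y)$. By (5),
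$$\mathbb E\,\mathrm{KL}(\mathsf P_C\|\mathsf U_C)\le4cT\log K/V.$$

Given $\omega$, $Y$ and the pairs, the submitted text is fixed and uses only tokens of $C$. Under $\mathsf P_C$, its acceptance probability averages to $\beta$. Under $\mathsf U_C$, its ranks are uniform distinct values, whichever tokens were chosen. Its acceptance probability then depends only on $\xi$, and averages to some $\alpha'\le\alpha$.

Data processing and joint convexity bound the binary divergence $d(\beta\|\alpha')$ by $4cT\log K/V$. Finally, $d(\beta\|\alpha')\ge\beta\log(1/\alpha)-1$. ∎

*Proof of Proposition 5.2.* For a fixed text and fixed $\pi$, the terms of (2) are independent, centred, and lie in $[-\frac14,\frac14]$. Hoeffding's inequality gives $\alpha\le e^{-c/512}$. Theorem 5.1 then gives $T=\Omega(V/\log K)$.

For the upper bound, note that (2) is invariant under the reversal symmetry. Recover one address bit as in Appendix C. Then request one response of $c$ tokens, each uniform on $\{v_0,v_1\}$. This reveals the side of $1/2$ on which each $\xi_t$ lies, apart from at most $2\delta c=o(c)$ expected errors. These errors change the sum by $o(c)$ in probability, so we may analyse the attack with the correct sides.

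If a pair has one token in each half of the order, choose the token on the side of $\xi_t$. Otherwise choose at random. The first case has probability $1/2+o(1)$ and gives a term of conditional mean $1/16+o(1)$. The second gives mean zero.

Any two terms have covariance $o(1)$, because four distinct uniform ranks are within total variation $O(1/V)$ of independent ranks. By Chebyshev's inequality, the sum is $(1/32+o(1))c$ in probability. The detector therefore accepts with probability $1-o(1)$. ∎

## References

[1] S. Reynolds, H. He, D. D. T. Ngo, S. Obitayo, N. Dalmasso, G. Cheng, V. K. Potluru, and M. Veloso. Breaking distortion-free watermarks in large language models. arXiv:2502.18608.

[2] R. Kuditipudi, J. Thickstun, T. Hashimoto, and P. Liang. Robust distortion-free watermarks for language models. *TMLR*, 2024.

[3] J. Kirchenbauer, J. Geiping, Y. Wen, J. Katz, I. Miers, and T. Goldstein. A watermark for large language models. arXiv:2301.10226.

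[4] N. Jovanović, R. Staab, and M. Vechev. Watermark stealing in large language models. arXiv:2402.19361.

[5] Q. Pang, S. Hu, W. Zheng, and V. Smith. No free lunch in LLM watermarking: Trade-offs in watermarking design choices. *NeurIPS*, 2024.

[6] C. Gu, X. L. Li, P. Liang, and T. Hashimoto. On the learnability of watermarks for language models. arXiv:2312.04469.

[7] H. Liu and Y. Wu. Keyless detection and effective-key recovery in a table-based LLM watermark. arXiv:2612.40475.

[8] S. Liu and A. Sakzad. Concrete cryptanalysis of the permuted Reed–Solomon pseudorandom code for LLM watermarking. arXiv:2611.39688.

[9] R. A. B. Johnson and G. Mészáros. Sorting using non-binary comparisons. arXiv:1507.05955.

[10] R. W. Floyd and R. L. Rivest. Expected time bounds for selection. *Communications of the ACM*, 18(3):165–172, 1975.

[11] P. Erdős and A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.*, 8, 1963.

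[12] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. arXiv:0907.2858.

[13] P. Caputo and J. Salez. Entropy factorization via curvature. arXiv:2407.13457.
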